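# Two-Group Placement for the Structured Clique Cover Delivery of Nonuniform Demands: A Counterexample and Short Proofs of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncoded placement for $K$ caches and $N$ files of unequal popularity under structured clique cover delivery. Saberali, Lampe and Blake state that the expected rate is always minimized by memory sharing between two-group placements, which leave the least popular files uncached and treat all other files identically. This theorem cannot be proved at full strength, because it is false. It fails for all $K,N\ge2$ whenever the smallest request probability is positive and at most $1/(KN)$. We give short, elementary proofs of two corrected theorems. First, two-group memory sharing is exactly optimal within a class that contains all popularity-first placements. Second, for every popularity distribution and cache capacity, its rate is at most $\rho_K=[1-(1-1/K)^K]^{-1}<e/(e-1)$ times the best rate of an uncoded placement under the same delivery. For each $K$, no smaller factor holds for all libraries and capacities.

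## I. Introduction

### A. Background

In coded caching [2], a server fills several caches before the demands are known and later serves all of them over one broadcast link. The delivery procedure of [3] sends one XOR of subfiles to each subset of caches. Following [1], we call it Structured Clique Cover (SCC) delivery. When files differ in popularity, the design problem is to choose the placement that minimizes the expected SCC rate under a storage constraint.

### B. Related Work

One line of work groups files by popularity and compares the resulting rate with information-theoretic lower bounds [4], [5]. In particular, [5] uses a popularity threshold to obtain constant multiplicative and additive gaps. Placements that replicate different files to different degrees are combined with other delivery procedures in [9], [10].

A second line fixes SCC delivery and optimizes the placement [1], [6]–[8]. Daniel and Yu [7] obtain a small linear program by imposing a *popularity-first* condition: every cached subfile of a more popular file is at least as large as the corresponding subfile of a less popular one. Jin, Cui, Liu and Caire [6, Theorem 2] state that the optimum satisfies this condition.

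The closest works to ours are [1] and [8]. Saberali, Lampe and Blake [1, Theorems 1 and 2] state that two-group placements and memory sharing solve the unrestricted problem. They argue through the extreme points of submodular norm balls and the behavior of an optimal Lagrange multiplier. Deng and Dong [8, Theorem 1] use the Karush–Kuhn–Tucker (KKT) conditions to show that three file groups suffice for the popularity-first program. They rely on [6] to transfer this to the unrestricted problem. Our comments on [1], [6] and [8] refer to their arXiv versions.

### C. Our Contributions

We show that Theorems 1 and 2 of [1] are false, already for two caches and two files (Example 1). The same example contradicts [6, Theorem 2]. We then prove the following for SCC delivery.

- Both theorems of [1] hold when the minimization is restricted to placements of *width* at most one (Definition 2). These include all popularity-first placements, so we also recover the existence of a popularity-first optimum with at most three groups [8].
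- Without that restriction, two-group memory sharing is within a factor $\rho_K$ of optimal. It is exactly optimal on the first linear segment of its rate curve.
- The factor $\rho_K$ is the best possible for each $K$, as the library and the capacity vary.
- Two natural weakenings of the theorems of [1] also fail. In particular, an optimal placement may need four groups.

The positive results follow from two inequalities, each proved in a few lines. They need no theory of submodular polyhedra and no KKT analysis. We borrow three standard ideas. The level-set formula in Lemma 1 is the integral form of the Lovász extension, whose relevance here was observed in [1]. Lemma 2 is the concavity estimate familiar from randomized rounding [11] and correlation gaps [12]. The per-file charges in Appendix A are modeled on the dual variables of facility location [13].

Sections II and III describe the model, the statements of [1] and the small counterexample. Section IV treats the problem with priced storage, and Section V the problem with constrained storage. Section VI concludes.

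## II. Problem Setup and Formulation of Storage and Expected Rate

### A. Problem Setup

We use the model of [1]. There are $N$ files of equal length and $K$ caches, each with room for $M\in[0,N]$ files. The demands $d_1,\ldots,d_K$ are independent, and each equals $n$ with probability $p_n$, where $p_1\le\cdots\le p_N$.

*Notation 1:* We write $[n]=\{1,\ldots,n\}$ and $P(A)=\sum_{n\in A}p_n$. For $0\le s\le K$ and $x\in[0,1]$, let
$$
c_s=\frac{K-s}{s+1},\qquad \phi_s(x)=c_s\left[1-(1-x)^{s+1}\right].
$$

Let $X^n_{\mathcal S}$ be the part of file $n$ stored in exactly the caches $\mathcal S\subseteq[K]$. We call $s=|\mathcal S|$ its *level*. As in [1], its size is $y^n_s/\binom Ks$, so that $y^n_s$ is the fraction of file $n$ at level $s$. A *placement* is thus an array $\boldsymbol y$ with $y^n_s\ge0$ and $\sum_{s=0}^Ky^n_s=1$ for each $n$.

### B. Delivery Rate and Storage

For each nonempty $\mathcal S\subseteq[K]$, SCC delivery sends $\bigoplus_{k\in\mathcal S}X^{d_k}_{\mathcal S\setminus\{k\}}$, padding the shorter terms with zeros. The expected rate and the storage per cache are therefore
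$$
r(\boldsymbol y)=\sum_{s=0}^{K-1}c_s\,\mathbb E\max_{k\in[s+1]}y_s^{d_k},
\qquad
m(\boldsymbol y)=\sum_{n=1}^N\sum_{s=0}^K\frac sK\,y^n_s. \tag{1}
$$
These are equations (3) and (4) of [1]. The function $r$ is convex and $m$ is linear. The assumed symmetry among caches loses nothing, since averaging subfile sizes over permutations of the caches does not increase the expected rate.

**Lemma 1.** Let $A_s(t)=\{n:y^n_s>t\}$. For all real $a_1,\ldots,a_N$,
$$
\sum_{n=1}^Na_ny^n_s=\int_0^1\sum_{n\in A_s(t)}a_n\,dt,
\qquad
r(\boldsymbol y)=\sum_{s=0}^K\int_0^1\phi_s\big(P(A_s(t))\big)\,dt. \tag{2}
$$

*Proof:* For $t\in[0,1]$, file $n$ lies in $A_s(t)$ exactly when $t<y^n_s$. This gives the first identity. The maximum in (1) exceeds $t$ exactly when at least one of $s+1$ independent demands lies in $A_s(t)$. This has probability $1-(1-P(A_s(t)))^{s+1}$. Integrating over $t$ and noting that $\phi_K=0$ gives the second identity. ∎

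## III. Formulation of RMSC and JRSM and the Two-Group Claims

### A. The Two Problems

We keep the names used in [1]. Rate Minimization with Storage Constraint (RMSC) is the problem
$$
R^*(M)=\min\{r(\boldsymbol y):m(\boldsymbol y)\le M\}.
$$
Joint Rate and Storage Minimization (JRSM) fixes a price $\gamma\ge0$ and minimizes the *cost* $r(\boldsymbol y)+\gamma m(\boldsymbol y)$ over all placements.

**Definition 1.** Let $s\in[K]$ and $T=\{N-j+1,\ldots,N\}$ with $0\le j\le N$. The *two-group placement* $(s,T)$ puts the files of $T$ entirely at level $s$ and all other files at level $0$.

There are $KN+1$ distinct two-group placements. By (2), the cost of $(s,T)$ is
$$
K\big(1-P(T)\big)+\phi_s\big(P(T)\big)+\frac{\gamma s}{K}|T|. \tag{3}
$$
Let $L(\gamma)$ be the smallest of these costs. Taking $T=\emptyset$ shows that $0\le L(\gamma)\le K$.

Theorems 1 and 2 of [1] assert, respectively, the following.

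- **(C1)** For every $\gamma\ge0$, some two-group placement solves JRSM.
- **(C2)** For every $M$, some convex combination of at most two two-group placements solves RMSC.

### B. A Counterexample with Two Caches and Two Files

**Example 1.** Let $K=N=2$ and $(p_1,p_2)=(\frac14,\frac34)$. Store file 2 in both caches, and give each cache a different half of file 1. This uses storage $\frac32$. The server sends half a file if anyone requests file 1, and nothing otherwise. The expected rate is $\frac12(1-\frac9{16})=\frac7{32}$.

The table compares this placement with all five two-group placements.

| Levels of files 1, 2 | Storage | Rate | Cost at $\gamma=1/2$ |
|---|---|---|---|
| 0, 0 | 0 | 2 | 2 |
| 0, 1 | 1/2 | 31/32 | 39/32 |
| 0, 2 | 1 | 1/2 | 1 |
| 1, 1 | 1 | 1/2 | 1 |
| 2, 2 | 2 | 0 | 1 |
| **1, 2** | **3/2** | **7/32** | **31/32** |

The last row has the smallest cost, so (C1) is false.

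By Theorem 1(a) below, every popularity-first placement has cost at least $1$. This includes every convex combination of two-group placements. At capacity $M=\frac32$, all such placements have rate at least $\frac14>\frac7{32}$. Hence (C2) is false, and no optimum of this instance is popularity-first.

## IV. Two-Group Solutions to JRSM

**Definition 2.** The *width* of a placement is
$$
w(\boldsymbol y)=\sum_{s=1}^K\max_n y^n_s.
$$
A placement is *popularity-first* if $y^1_s\le\cdots\le y^N_s$ for every $s\in[K]$.

A popularity-first placement has width $\sum_{s\ge1}y^N_s\le1$. Two-group placements and their convex combinations are popularity-first. The placement in Example 1 has width two.

To handle arbitrary widths we need one estimate. Let
$$
\rho_K=\frac1{1-(1-1/K)^K}.
$$
This sequence increases from $\rho_1=1$ and $\rho_2=\frac43$ to the limit $e/(e-1)<1.582$.

**Lemma 2.** For $0\le s\le K$ and $x\in[0,1]$,
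$$
\min\{c_s,(K-s)x\}\le\rho_K\,\phi_s(x).
$$

*Proof:* Both sides vanish for $s=K$. Otherwise let $k=s+1\le K$. The function $h(x)=1-(1-x)^k$ is concave and nondecreasing on $[0,1]$, with $h(0)=0$. Hence $h(x)\ge h(1/k)\min\{1,kx\}$. Multiply by $c_s$, and use $kc_s=K-s$ and $h(1/k)=1/\rho_k\ge1/\rho_K$. ∎

**Theorem 1.** For every popularity distribution, every $\gamma\ge0$ and every placement $\boldsymbol y$, the following hold.

(a) $K-r(\boldsymbol y)-\gamma m(\boldsymbol y)\le w(\boldsymbol y)\,\big(K-L(\gamma)\big)$. In particular, a two-group placement minimizes the cost among placements of width at most one.

(b) $\rho_K\,r(\boldsymbol y)+\gamma m(\boldsymbol y)\ge L(\gamma)$.

*Proof:* See Appendix A. ∎

## V. Two-Group Solutions to RMSC

### A. Memory Sharing and Its Guarantees

Let $\bar R$ be the lower convex envelope, on $[0,N]$, of the (storage, rate) pairs of the two-group placements. It is piecewise linear and nonnegative, with $\bar R(0)=K$ and $\bar R(N)=0$. By convexity it is nonincreasing. Its supporting line of slope $-\gamma$ has intercept $L(\gamma)$, so
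$$
\bar R(M)=\max_{\gamma\ge0}\,\{L(\gamma)-\gamma M\}. \tag{4}
$$

Let $0=M_0<M_1<\cdots<M_\ell=N$ be the storage values at the corners of $\bar R$. They play the role of the base-cases of [1]. Choose a two-group placement $\boldsymbol y_i$ attaining corner $i$. For $M_i\le M\le M_{i+1}$, define
$$
\bar{\boldsymbol y}(M)=\frac{M_{i+1}-M}{M_{i+1}-M_i}\,\boldsymbol y_i+\frac{M-M_i}{M_{i+1}-M_i}\,\boldsymbol y_{i+1}.
$$
This placement uses storage $M$. Its two popularity thresholds divide the library into at most three groups of identically placed files.

**Theorem 2.** For every popularity distribution and every $M\in[0,N]$, the placement $\bar{\boldsymbol y}(M)$ has rate $\bar R(M)$, and the following hold.

(a) It solves RMSC among placements of width at most one, and hence among popularity-first placements.

(b) $R^*(M)\le\bar R(M)\le\rho_KR^*(M)$.

(c) If $M\le M_1$, it solves RMSC among all placements.

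*Proof:* Choose $\gamma$ attaining the maximum in (4), and let $m(\boldsymbol y)\le M$. If $w(\boldsymbol y)\le1$, Theorem 1(a) gives
$$
r(\boldsymbol y)\ge L(\gamma)-\gamma M=\bar R(M). \tag{5}
$$
This applies to $\bar{\boldsymbol y}(M)$, whose rate is also at most $\bar R(M)$ by convexity of $r$. The rate formula, part (a) and the first inequality in (b) follow.

For arbitrary width, Theorem 1(b) gives $\rho_Kr(\boldsymbol y)\ge L(\gamma)-\gamma M=\bar R(M)$, which completes (b).

If $M\le M_1$, we may take $-\gamma$ to be the slope of the first segment of $\bar R$. Then $L(\gamma)=K$, so Theorem 1(a) gives (5) for every width. This proves (c). ∎

### B. Limits of the Two-Group Structure

The next theorem extends Example 1 and shows that the factor in Theorem 2(b) cannot be reduced.

**Theorem 3.** Let $K\ge2$.

(a) If $N\ge2$ and $0<p_1\le1/(KN)$, then (C1) fails at $\gamma=Kp_1$ and (C2) fails at $M=N-1/K$.

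(b) The supremum of $\bar R(M)/R^*(M)$, over all $N$, all distributions and all $M$ with $R^*(M)>0$, equals $\rho_K$.

*Proof:* See Appendix B. ∎

Part (a) covers the numerical example in [1, Section V-B], which has $K=5$, $N=10$ and a Zipf distribution with parameter $1.4$. There $p_1\approx0.0187<1/50$. At $M=9.8$, the placement in Appendix B has rate about $0.0180$, whereas two-group memory sharing has rate at least $p_1$. So small a difference is easy to miss in a plot.

Two weaker statements might be expected to survive. One is that three file groups always suffice for RMSC, whatever their form. The other is that JRSM always has an optimum with every file entirely at level $0$, level $K$, or one common intermediate level. The latter is the form reached in the last paragraph of [1, Appendix B]. Both are false.

**Proposition 1.**

(a) For $K=2$, $(p_1,\ldots,p_5)=\frac1{20}(1,2,3,3,11)$ and $M=\frac{11}4$, RMSC has a unique optimal placement. It gives the five files the storage amounts $0,\frac14,\frac34,\frac34,1$, and so has four groups.

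(b) For $K=10$, $(p_1,p_2)=(\frac3{40},\frac{37}{40})$ and $\gamma=1$, there is no $s^*$ for which a JRSM optimum puts each file entirely at one of the levels $0,s^*,K$.

*Proof:* See Appendix C. ∎

## VI. Conclusion

Under SCC delivery, memory sharing between two-group placements is not optimal in general. It is optimal among placements of width at most one, and among all placements up to the first positive base-case. For $K$ caches, its worst-case ratio to the unrestricted optimum is exactly $\rho_K$. We have not determined the structure of the unrestricted optimum at every capacity, and we make no claim about other delivery procedures.

## Appendix A: Proof of Theorem 1

Write $L=L(\gamma)$ and $\theta_s=\gamma s/K$.

*Part (a).* Define
$$
G_s(A)=KP(A)-\phi_s\big(P(A)\big)-\theta_s|A|.
$$
The level-$0$ term of $r$ is $K\sum_np_ny^n_0$, and $y^n_0=1-\sum_{s\ge1}y^n_s$. Lemma 1 therefore gives
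$$
K-r(\boldsymbol y)-\gamma m(\boldsymbol y)=\sum_{s=1}^K\int_0^1G_s\big(A_s(t)\big)\,dt. \tag{6}
$$
The function $Kx-\phi_s(x)$ is nondecreasing on $[0,1]$, because $\phi_s'(x)=(K-s)(1-x)^s\le K$. So if $T$ consists of the $|A|$ most popular files, then
$$
G_s(A)\le G_s(T)\le K-L,
$$
where the second inequality follows from (3). The integrand in (6) vanishes for $t\ge\max_ny^n_s$, since $A_s(t)$ is then empty. Hence the $s$-th integral is at most $(K-L)\max_ny^n_s$. Summing over $s$ proves the inequality. As $K-L\ge0$, every placement of width at most one has cost at least $L$.

*Part (b).* We split $L$ into per-file charges $u_n$ and bound the total charge of any set of files. Let
$$
U(\tau)=\sum_{n=1}^N\min\{Kp_n,\tau\}.
$$
Applying (3) to $T=\{n:Kp_n>\theta_s\}$ and using $\phi_s\le c_s$ gives
$$
L\le c_s+U(\theta_s) \tag{7}
$$
for $s\in[K]$. This also holds for $s=0$, since $c_0=K$.

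For $s=K$, (7) reads $L\le U(\gamma)$. Since $U$ is continuous and $U(0)=0$, there is $\tau\in[0,\gamma]$ with $U(\tau)=L$. Put $u_n=\min\{Kp_n,\tau\}$, so that $\sum_nu_n=L$. We claim that for all $A\subseteq[N]$ and $0\le s\le K$,
$$
\sum_{n\in A}(u_n-\theta_s)\le\min\{c_s,\,(K-s)P(A)\}. \tag{8}
$$

- *The bound $c_s$.* If $\tau\le\theta_s$, the left side is nonpositive. Otherwise each number $u_n-\min\{Kp_n,\theta_s\}$ is nonnegative and at least $u_n-\theta_s$. By (7), these numbers sum over $[N]$ to $L-U(\theta_s)\le c_s$.
- *The bound $(K-s)P(A)$.* Average the inequalities $u_n\le Kp_n$ and $u_n\le\gamma$ with weights $1-s/K$ and $s/K$. This gives $u_n-\theta_s\le(K-s)p_n$, which we sum over $A$.

By Lemma 2, the right side of (8) is at most $\rho_K\phi_s(P(A))$. Take $A=A_s(t)$, integrate over $t$, and sum over $s$. By Lemma 1 and $\sum_sy^n_s=1$,
$$
L-\gamma m(\boldsymbol y)=\sum_{s=0}^K\sum_{n=1}^N(u_n-\theta_s)\,y^n_s\le\rho_K\,r(\boldsymbol y).
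$$
∎

## Appendix B: Proof of Theorem 3

Assume $0<p_1\le1/(KN)$, and let $\gamma=Kp_1\le1/N$. We first show that every two-group placement $(s,T)$ costs at least $\gamma N$.

Each file outside $T$ contributes $Kp_n\ge\gamma$ to (3). Since $c_s\ge1-s/K$ and $P(T)\ge|T|/N$,
$$
\phi_s\big(P(T)\big)\ge c_sP(T)\ge\Big(1-\frac sK\Big)\gamma|T|.
$$
The last two terms of (3) thus total at least $\gamma|T|$. Hence $L(\gamma)\ge\gamma N$, and (4) gives
$$
\bar R(M)\ge\gamma(N-M). \tag{9}
$$

Now suppose that $p_1=\cdots=p_i$. Let $\boldsymbol z$ put files $1,\ldots,i$ at level $K-1$ and all other files at level $K$. With $x=ip_1$, we have $m(\boldsymbol z)=N-i/K$ and
$$
r(\boldsymbol z)=\frac{1-(1-x)^K}{K}<x=\gamma\big(N-m(\boldsymbol z)\big). \tag{10}
$$
The inequality is Bernoulli's, which is strict because $K\ge2$ and $x>0$.

*Part (a).* Take $i=1$. By (10), the cost of $\boldsymbol z$ is less than $\gamma N\le L(\gamma)$, so (C1) fails. By (9) and (10), $r(\boldsymbol z)<\bar R(M)$ at $M=N-1/K$. By Theorem 2(a), every feasible convex combination of two-group placements has rate at least $\bar R(M)$. So (C2) fails.

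*Part (b).* Take $p_1=\cdots=p_{N-1}=1/(KN)$, give the remaining probability to file $N$, and let $i=N-1$. At $M=m(\boldsymbol z)<N$, some file is not fully cached in any feasible placement, so $R^*(M)>0$. By (9) and (10),
$$
\frac{\bar R(M)}{R^*(M)}\ge\frac{Kx}{1-(1-x)^K},\qquad x=\frac{N-1}{KN}.
$$
The right side tends to $\rho_K$ as $N\to\infty$. Theorem 2(b) is the matching upper bound. ∎

## Appendix C: Proof of Proposition 1

*Part (a).* We find all JRSM optima at $\gamma=0.24$. For each file,
$$
2p_ny^n_0+\gamma y^n_2\ge\min\{2p_n,\gamma\}\,(1-y^n_1). \tag{11}
$$
Equality holds for all $n$ exactly when $y^1_2=y^2_2=0$ and $y^3_0=y^4_0=y^5_0=0$.

For $K=2$ we have $\phi_1(x)=x-x^2/2$. Also, $p_n+\gamma/2-\min\{2p_n,\gamma\}=|p_n-\gamma/2|$. Lemma 1 and (11) therefore give
$$
r(\boldsymbol y)+\gamma m(\boldsymbol y)\ge\sum_n\min\{2p_n,\gamma\}+\int_0^1D\big(A_1(t)\big)\,dt,
$$
with the same equality condition, where
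$$
\begin{aligned}
D(A)&=\sum_{n\in A}|p_n-0.12|-\tfrac12P(A)^2\\
&=\tfrac12P(A)\big(0.4-P(A)\big)+0.06\cdot\mathbf 1_{1\in A}+0.32\cdot\mathbf 1_{5\in A}.
\end{aligned}
$$
There are three cases for the last expression.

- If $5\in A$, its first term is at least $-0.3$, so $D(A)>0$.
- If $1\in A$ and $5\notin A$, then $P(A)\le0.45$. Its first term is at least $-0.01125$, so $D(A)>0$.
- If $A\subseteq\{2,3,4\}$, then $P(A)\le0.4$. So $D(A)\ge0$, with equality exactly for $A=\emptyset$ and $A=\{2,3,4\}$.

The JRSM optima are therefore exactly the placements with equality in (11) and $(y^1_1,\ldots,y^5_1)=(0,a,a,a,0)$ for some $a\in[0,1]$. Their per-file storage amounts are $0,\frac a2,1-\frac a2,1-\frac a2,1$, with total $3-\frac a2$. This total equals $\frac{11}4$ only for $a=\frac12$.

Any RMSC optimum at $M=\frac{11}4$ has rate and storage no larger than those of the placement with $a=\frac12$. Since that placement minimizes the cost and $\gamma>0$, both quantities must be equal. The RMSC optimum is then a JRSM optimum with storage $\frac{11}4$, so it is that placement.

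*Part (b).* Let $f_n(s)=\phi_s(p_n)+s/10$. Putting files 1 and 2 entirely at levels $s_1$ and $s_2$ costs at most $f_1(s_1)+f_2(s_2)$, since each $\phi_s$ is subadditive. Equality holds unless $s_1=s_2\in[9]$, since $\phi_0$ and $\phi_{10}$ are linear. Direct evaluation gives
$$
f_1(1)=0.7496875<\tfrac34=\min\{f_1(0),f_1(10)\},
$$
$$
f_2(9)=1-\tfrac1{10}p_1^{10}<1=\min\{f_2(0),f_2(10)\}.
$$
If file 1 is at level $0$ or $10$, moving it to level $1$ strictly lowers the cost. If file 2 is at level $0$ or $10$, moving it to level $9$ does the same.

In the remaining case both files are at one level $s\in[9]$, and the cost is
$$
c_s+\frac s5=\frac{11}{s+1}+\frac{s+1}5-\frac65\ge2\sqrt{\frac{11}5}-\frac65>\frac74>f_1(1)+f_2(9).
$$
So this placement is not optimal either. ∎
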